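\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem*{proofsketch}{Proof sketch}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}

\title{A Short Proof of Point-Identification Under Latent\\ Shift with Imperfect Proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When domains differ through a latent confounder, a proxy for that confounder
can be used to transfer a predictor to an unlabeled target.
\citet{rahiminasab2026} study proxies that resolve the confounder only up to
latent equivalent classes (LECs), and derive point-identification from a
cross-domain rank condition. Their proof constructs a square-integrable bridge
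function, describes all other bridges, and shows that the choice among them is
immaterial. We give a proof that constructs no bridge. At each covariate value,
the mean outcome is a linear functional of the proxy distribution, and the
sources reveal this functional on a spanning set. The argument needs no
densities, Gram matrix or square-integrability. Like the original, it reaches
the true target predictor through the proximal representation of that
predictor. We show by a counterexample that this premise, which the original
uses but does not list in the theorem, cannot be omitted.
\end{abstract}

\section{Introduction}

In domain adaptation under latent shift, an unobserved confounder $U$ affects
covariates $X$ and an outcome $Y$, and its distribution changes with the
environment $Z$ \citep{alabdulmohsin2023,tsai2024}. The aim is to recover the
predictor $\E[Y\mid X=x,Z=S+1]$ of an unlabeled target from $S$ labeled
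sources and a proxy $W$ of $U$. The usual guarantees rest on completeness or
rank conditions over the whole latent space.

\citet{rahiminasab2026} allow several latent values to share one proxy
distribution, and impose a rank condition only on the resulting classes. Their
main result (Theorem~3; we use the numbering of the arXiv version) is reached
through a bridge function, a solution of an integral equation. A bridge must
first be shown to exist, and its non-uniqueness must then be shown to be
harmless. Both tasks disappear if one works with a linear functional on proxy
distributions, which exists and is unique by elementary linear algebra. Our
contributions are as follows.

\begin{itemize}
\item \textbf{Point-identification without constructing a bridge:}
Theorem~\ref{th:main} proves the result from the fact that a linear functional
is determined by its values on a spanning set. The proof uses no auxiliary
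result and drops the $L_2$ assumptions.
\item \textbf{The scope of the guarantee:}
The original proof shows that all source bridges make the same target
prediction. It then equates this prediction with the true predictor, which
uses the proximal representation (Equation~\ref{eq:pci}) in the target.
Theorem~\ref{th:main} gives both conclusions in full.
Theorem~\ref{th:counter} shows that the original statement is false if it is
read without that representation, so that reading admits no proof.
\end{itemize}

\section{Problem formulation}

The environments $Z=1,\dots,S$ are the sources and $Z=S+1$ is the target. All
variables take values in Borel spaces. The outcome is integrable and real; a
vector outcome is treated one coordinate at a time.

\begin{assumption}[Latent shift, after \citealp{tsai2024}]\label{as:shift}
The environments have distinct distributions of $U$ and a common conditional
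distribution of $(X,W,Y)$ given $U$. Moreover, $W\perp(X,Z)\mid U$.
\end{assumption}

\paragraph{Problem:}
We know the distribution of $(X,W,Y)$ in each source and of $(X,W)$ in the
target. A quantity is \emph{point-identified} if it is the same in any two
models that satisfy the assumptions and produce these distributions. The
quantity of interest is $\E[Y\mid X=x,Z=S+1]$.

\section{Notation and Background}

\textbf{Notation:} The observed distributions determine
\[
\nu_{x,z}=P(W\in\cdot\mid X=x,Z=z)
\qquad\text{and}\qquad
r(x,z)=\E[Y\mid X=x,Z=z],
\]
with the exception of $r(x,S+1)$. As in \citet{rahiminasab2026}, we compare
environments at a common $x$. This presupposes overlap: the target law of $X$
is absolutely continuous with respect to its law in each source that is used.
Statements about $x$ hold almost everywhere under the target law.

\subsection{Proximal causal inference}

Fix a set $Z^\star$ of source environments. For a measurable $h$, write
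$(\T_zh)(x)=\int h(x,w)\,\nu_{x,z}(dw)$ whenever the integral converges
absolutely. We call $h$ a \emph{bridge function} if $\T_zh=r(\cdot,z)$ for all
$z\in Z^\star$. The \emph{proximal representation} says that one function
serves the target as well as these sources: for some $h$,
\begin{equation}\label{eq:pci}
\E[Y\mid X=x,Z=z]=(\T_zh)(x),\qquad z\in Z^\star\cup\{S+1\}.
\end{equation}
This is Equation~1 of \citet{rahiminasab2026}, on which their Section~3.1
bases the identification of the target predictor.

\section{Point-identification of predictor}

We first recall the classes induced by the proxy, and then state and prove the
theorem. Definitions~\ref{df:lec} and~\ref{df:rank} and the compatibility
condition are due to \citet{rahiminasab2026}.

\subsection{Imperfect proxies and LECs}

\begin{definition}[LECs and imperfect proxies]\label{df:lec}
The latent equivalent classes are the nonempty level sets of the map
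$u\mapsto P(W\in\cdot\mid U=u)$. The proxy is imperfect if some class has more
than one element.
\end{definition}

\begin{assumption}[Regularity condition]\label{as:reg}
The LECs form a measurable partition $O_1,\dots,O_K$ of the latent space.
\end{assumption}

Let $P_j$ be the proxy distribution shared by the points of $O_j$, and let
$\pi_j(x,z)=P(U\in O_j\mid X=x,Z=z)$.

\subsection{Theoretical results}

The sources must weight the classes in sufficiently different ways, and their
mean outcomes must be consistent with these weights.

\begin{definition}[Distinguishing environment set]\label{df:rank}
The set $Z^\star$ is distinguishing if the matrix
$\Pi(x)=[\pi_j(x,z)]_{z\in Z^\star,\,j\le K}$ has rank $K$ for almost every
$x$.
\end{definition}

\begin{assumption}[Weak LEC moment condition]\label{as:mom}\leavevmode
\begin{enumerate}
\item \textbf{Compatibility:} For almost every $x$ there is a vector
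$g(x)\in\mathbb{R}^K$ with $r(x,z)=\sum_j\pi_j(x,z)g_j(x)$ for all
$z\in Z^\star$.
\item \textbf{Independence:} The measures $P_1,\dots,P_K$ are linearly
independent.
\end{enumerate}
\end{assumption}

\begin{remark}[Comparison with the original assumption]\label{rm:orig}
In addition to compatibility, Assumption~3 of \citet{rahiminasab2026} requires
that $g_j\in L_2$, that $P_j$ have a density $p_j\in L_2$, and that
$G=[\int p_jp_k\,dw]_{j,k}$ be invertible. This implies
Assumption~\ref{as:mom}, since $\sum_jc_jP_j=0$ gives $Gc=0$ and hence $c=0$.
\end{remark}

\begin{theorem}[Point-identification of predictor]\label{th:main}
Let Assumptions~\ref{as:shift}--\ref{as:mom} hold, let $Z^\star$ be
distinguishing, and put $f(x)=\sum_j\pi_j(x,S+1)g_j(x)$. Then:
\begin{enumerate}
\item[(i)] $f$ is point-identified.
\item[(ii)] Every bridge function $h$ satisfies $\T_{S+1}h=f$.
\end{enumerate}
In particular, under the proximal representation, the predictor
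$\E[Y\mid X=x,Z=S+1]$ equals $f(x)$ and is point-identified.
\end{theorem}

\begin{proof}
Fix $x$ outside the exceptional null sets. Since $W\perp(X,Z)\mid U$, every
environment satisfies
\begin{equation}\label{eq:mix}
\nu_{x,z}=\int P(W\in\cdot\mid U=u)\,P(du\mid x,z)=\sum_j\pi_j(x,z)P_j .
\end{equation}
The $P_j$ are a basis of their linear span $V$, so $\Lambda(P_j)=g_j(x)$
defines a linear functional $\Lambda$ on $V$. By Equation~\ref{eq:mix} and
compatibility,
\[
\Lambda(\nu_{x,z})=r(x,z)\quad(z\in Z^\star),
\qquad\qquad
\Lambda(\nu_{x,S+1})=f(x).
\]
Since $\Pi(x)$ has rank $K$, the source laws $\nu_{x,z}$, $z\in Z^\star$,
span $V$. These laws and their values under $\Lambda$ are observed, so the
observed distributions determine both $V$ and $\Lambda$. The law
$\nu_{x,S+1}$ is observed too, which proves (i).

If $h$ is a bridge, then $\nu\mapsto\int h(x,w)\,\nu(dw)$ is defined and equal
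to $\Lambda$ on the source laws, hence on their span $V$. Evaluating at
$\nu_{x,S+1}$ proves (ii).
\end{proof}

\begin{remark}[Bridge existence]\label{rm:exist}
The proof does not need a bridge to exist. Under the conditions of
Remark~\ref{rm:orig}, part (ii) is not vacuous. The function
$h_0(x,w)=g(x)^\top G^{-1}p(w)$ of \citet{rahiminasab2026}, where
$p=(p_1,\dots,p_K)^\top$, satisfies $\int h_0(x,w)P_j(dw)=g_j(x)$. It
therefore represents $\Lambda$ and is a bridge.
\end{remark}

The last sentence of Theorem~\ref{th:main} is the only place where we use
Equation~\ref{eq:pci}. The original proof uses it at the same point, in the
final line of its Appendix~A.4. The next theorem shows that it does not follow
from the other hypotheses.

\begin{theorem}[Source conditions alone do not suffice]\label{th:counter}
There is a family of models, indexed by $\theta\in(0,1)$, with identical
observed distributions and with $\E[Y\mid X=x,Z=S+1]=x+\theta$. Each has an
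imperfect proxy, two LECs and a distinguishing environment set, and satisfies
Assumptions~\ref{as:shift}--\ref{as:mom} together with the stronger conditions
of Remark~\ref{rm:orig}.
\end{theorem}

\begin{proofsketch}
Let $U$ consist of two bits. The proxy reports the first, and the outcome
depends on the second. Changing the target distribution of the second bit
moves the predictor and changes nothing that is observed
(Appendix~\ref{ap:counter} gives the full proof).
\end{proofsketch}

\section{Related work}

\paragraph{Robust predictor under distribution shift:}
\citet{alabdulmohsin2023} identify the target predictor from concepts and
proxies. \citet{tsai2024} do so from several sources, assuming that a bridge
exists and that completeness holds over $U$. They also give an example with
continuous $U$ in which a source bridge fails in the target.
Theorem~\ref{th:counter} shows that this phenomenon persists under the LEC
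rank condition, with only four latent values.

The closest work is \citet{rahiminasab2026}, whose proof is the only one we
know for the LEC theorem. We retain two of its ideas: Equation~\ref{eq:mix} is
their Lemma~1, and they too use the rank condition to place the target in the
span of the sources. Their argument also builds $h_0$ by inverting $G$, bounds
its $L_2$ norm by Cauchy--Schwarz and Fubini, verifies its moments, describes
the bridges as a coset of a joint null space, and shows that the target
operator vanishes on that null space. In our proof the definition
$\Lambda(P_j)=g_j(x)$ replaces the construction and its analysis. Since
$\Lambda$ is unique, there is no null space to study.

\paragraph{Causal identification in proxy-based causal inference:}
For discrete variables, \citet{miao2018} identify causal effects by inverting
a matrix of conditional proxy probabilities, and \citet{iglesias2025} transfer
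effects between domains with a pseudoinverse. The functional $\Lambda$ is a
coordinate-free counterpart of the row vector in their formulas. Their rank
conditions require the proxy to separate all latent values, which excludes
imperfect proxies. In instrumental regression, it is well known that a linear
functional of a solution can be identified when the solution itself is not
\citep{severini2006,breunig2009}. Part (ii) of Theorem~\ref{th:main} is an
instance of this principle.

\section{Discussion}

The proof makes the role of each condition visible.

\begin{itemize}
\item \textbf{The target premise is as weak as possible for bridge methods:}
If even one source bridge predicts the target correctly, then
Equation~\ref{eq:pci} holds by definition. Theorem~\ref{th:main} then shows
that every source bridge does.
\item \textbf{Outcomes that depend only on the LEC:}
Suppose that $\E[Y\mid X=x,U=u]=m_j(x)$ for $u\in O_j$.
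Assumption~\ref{as:shift} gives $Y\perp Z\mid(X,U)$, so
$r(x,z)=\sum_j\pi_j(x,z)m_j(x)$ in every environment. Compatibility then holds
with $g=m$, and $f$ is the true predictor however $U$ shifts inside the
classes.
\item \textbf{Rank-deficient environments:}
Without the rank condition, the observed distributions still determine
$\Lambda$ on the span of the source laws. The conclusions of
Theorem~\ref{th:main} therefore hold wherever $\nu_{x,S+1}$ lies in that span,
a condition that involves only observed distributions.
\end{itemize}

\section{Conclusion}

Point-identification with imperfect proxies reduces to reading a linear
functional off a spanning set. This removes the construction of a bridge and
the $L_2$ assumptions that support it. The identified quantity is the target
predictor under the proximal representation, and conditions on the sources
alone cannot ensure this.

\appendix

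\section{Proof of Theorem~\ref{th:counter}}\label{ap:counter}

\begin{proof}
Take $S=2$, $Z^\star=\{1,2\}$ and $U=(C,D)\in\{0,1\}^2$. In each environment
let $C$, $D$ and $X$ be independent, with $X$ uniform on $[0,1]$ and
\[
\begin{array}{c|ccc}
 & Z=1 & Z=2 & Z=3\\ \hline
P(C=1\mid Z) & 1/3 & 2/3 & 1/2\\
P(D=1\mid Z) & 1/2 & 1/2 & \theta
\end{array}
\]
Set $W=C$ and $Y=X+D$.

\textbf{Assumptions:}
The three laws of $U$ are distinct and have full support. The law of $(X,W,Y)$
given $U$ does not depend on $Z$, and $W$ is a function of $U$, so
Assumption~\ref{as:shift} holds. The LECs are $\{C=0\}$ and $\{C=1\}$. Each
has two points, so the proxy is imperfect. Their proxy laws are the point
masses at $0$ and $1$, whose densities under counting measure give $G=I$. The
matrix
\[
\Pi(x)=\begin{pmatrix}2/3&1/3\\ 1/3&2/3\end{pmatrix}
\]
has rank two. Both sources have $r(x,z)=x+\tfrac12$, so compatibility holds
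with $g_1(x)=g_2(x)=x+\tfrac12$, which lies in $L_2[0,1]$.

\textbf{Non-identification:}
The source distributions do not involve $\theta$. In the target, $X$ is
uniform and $W$ is an independent fair bit for every $\theta$. All the models
therefore have the same observed distributions, while
$\E[Y\mid X=x,Z=3]=x+\theta$.
\end{proof}

\end{document}
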